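# The Price of an Omniscient Attacker: A Sharp Sample Complexity Law for Membership Inference Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential privacy (DP) protects a record against an attacker who knows every other record. Membership inference attackers usually know far less, and it has long been hoped that their ignorance can be turned into utility. We determine how much it can be worth. We require the usual DP bound on the true and false positive rates of every attack, for every population and every target, but only against attackers who have not seen a fraction $\theta$ of the training set. We prove that any algorithm which meets this requirement with $n$ records can be simulated by a DP algorithm with $O(n^{1+\theta})$ records. We also construct learning tasks which can be solved under this requirement with $n$ records, but for which every DP algorithm needs $\tilde\Omega(n^{1+\theta})$. The exponent $1+\theta$ is therefore exact for every $\theta\in(0,1]$. In the standard membership inference game, where $\theta=1$, membership privacy can be quadratically cheaper than DP, and no cheaper.

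## 1 Introduction

A model trained on medical or financial records should not reveal whose records were used. The accepted way to guarantee this is differential privacy (Dwork et al., 2006), which can raise the amount of data needed considerably. Part of that cost may come from its threat model, in which the attacker knows the whole training set apart from one record. In the usual membership inference game the attacker may know the population, but the other training records are random and hidden. Their randomness might do some of the work of added noise.

Izzo et al. (2022) pursued this idea under the name membership inference privacy (MIP). They showed that DP implies MIP, that the converse fails, and that MIP can be obtained with less noise than the Laplace mechanism adds. These results leave open whether a weaker attacker really reduces the cost of privacy. The utility comparisons are with particular DP mechanisms, and a better DP algorithm might close the gap. Also, their guarantee bounds only the attacker's accuracy, so it allows some records to be published outright.

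We keep the full DP guarantee on error rates, make no assumption on the population, and change only what the attacker knows. We then compare with the best possible DP algorithm. Our contributions are the following.

- **A separation.** If a fraction $\theta$ of the records is hidden from the attacker, some tasks can be solved privately with $n$ records although DP needs $\tilde\Omega(n^{1+\theta})$ (Theorem 3). The gap is polynomial even when the attacker knows 99% of the training set.
- **A matching simulation.** Every algorithm which is private against this attacker can be simulated, on all populations at once, by a DP algorithm with $O(n^{1+\theta})$ records (Theorem 4).
- **A comparison inequality.** The simulation rests on an inequality for arbitrary random binary vectors. It compares knowing part of a training set with knowing a shortlist that contains all of it (Lemma 6).

## 2 Related Work

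**Privacy Attacks in ML.** Shokri et al. (2017) introduced membership inference against trained models, and Yeom et al. (2018) formalized the game with i.i.d. training data. Carlini et al. (2022) argued that attacks should be judged at low false positive rates, which our definition does. For several high-dimensional problems, fingerprinting gives successful attacks roughly where DP becomes impossible (Bun et al., 2014; Dwork et al., 2015; Voitovych et al., 2025). Theorem 3 shows that, for attackers who know only the population, this is not true of all tasks.

**Relaxations of DP.** Noiseless privacy (Bhaskar et al., 2011), distributional DP (Bassily et al., 2013) and DP with partial knowledge (Desfontaines et al., 2019) all exploit the attacker's uncertainty about the data. Our definition is an instance of these frameworks in which every i.i.d. population must be handled, and we claim no novelty for it. Gaussian MIP (Leemann et al., 2023) and PAC privacy (Xiao and Devadas, 2023) have similar aims. This literature mainly shows that particular mechanisms need less noise. We know of no earlier polynomial separation from all DP algorithms under a definition as strong as ours.

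In the other direction, Cummings et al. (2016) and Bun et al. (2023) convert perfectly generalizing algorithms to DP. Perfect generalization limits what the output reveals about the whole sample, whereas membership privacy concerns one record. Blanc et al. (2025) show that any privacy measure satisfying four axioms, including strong composition, is equivalent to DP up to polynomial factors. We assume no composition property and find the exact exponent.

**Techniques.** The separation combines secret sharing for general access structures (Benaloh and Leichter, 1988), pairwise consistency checks from verifiable secret sharing (Ben-Or et al., 1988), and the calculation behind the leftover hash lemma (Impagliazzo et al., 1989). Its DP lower bound uses a sequential posterior argument, as in Steinke et al. (2023). Lemma 6 is related to area theorems in coding theory (Ashikhmin et al., 2004), to Samorodnitsky's (2016) comparison of noise with erasures, and to the spread lemma (Frankston et al., 2021). Lemma 7 is a deletion-based stability test in the tradition of Dwork and Lei (2009) and Ghazi et al. (2023).

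## 3 Membership Inference Privacy Against a Partly Informed Attacker

The main text gives statements and proof sketches. Full proofs are in Appendix A.

### 3.1 Notation

Record and output spaces are countable, and logarithms are natural. We write $U\approx_{\varepsilon,\delta}U'$ if $\mathbb P(U\in E)\le e^\varepsilon\mathbb P(U'\in E)+\delta$ for every event $E$, and the same holds with $U$ and $U'$ exchanged. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathcal A(z)\approx_{\varepsilon,\delta}\mathcal A(z')$ whenever $z$ and $z'$ differ in one record.

A *task* is a family of populations $P$, each with a set of acceptable outputs. An algorithm solves the task with probability $\beta$ if, for each $P$ in the family, its output on an i.i.d. sample from $P$ is acceptable with probability at least $\beta$. The output $\bot$ denotes an abort and is never acceptable.

### 3.2 Theoretical Motivation

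Two things would make a comparison with DP uninformative.

The first is to measure only attack accuracy. Running any algorithm on a random $2\eta$ fraction of its input limits accuracy to $1/2+\eta$, even if the algorithm prints every record it reads. We therefore bound the whole trade-off between true and false positives.

The second is to require privacy only for convenient populations. If $P$ is uniform on a subspace of $\mathbb F_2^d$, the sum of two records is independent of each of them. If $P$ is uniform on a basis of that subspace, the sum typically identifies both. With few records, a curator cannot tell these cases apart. We therefore require privacy for every population, including those outside the task.

### 3.3 Definition

**Definition 1.** Let $\theta\in(0,1]$. An algorithm $\mathcal A$ on $n$ records is *$(\varepsilon,\delta,\theta)$-MIP* if the following holds for every population $P$, every $K\subseteq[n]$ with $|K|\le(1-\theta)n$, and every position $j\notin K$. Fix arbitrary records at the positions in $K$, and draw those outside $K\cup\{j\}$ independently from $P$. Let $Z^x$ be the resulting dataset with $x$ at position $j$. Then
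$$\mathcal A(Z^x)\approx_{\varepsilon,\delta}\mathcal A(Z^{x'})\qquad\text{for all records }x,x'.$$

The attacker thus chooses the population, the target and the known records. Smaller $\theta$ gives a stronger requirement, and $\theta=1/n$ gives exactly DP. The case $\theta=1$ strengthens the population game that Izzo et al. (2022, Section 3.2) take as their ideal. Their working definition uses a different game, in which the training set is a random half of a known dataset.

**Proposition 2.** *Let $\mathcal A$ be $(\varepsilon,\delta,\theta)$-MIP. In the setting of Definition 1, consider any attack that decides whether position $j$ holds a given target or a fresh draw from $P$. Its true and false positive rates satisfy $\mathrm{TPR}\le e^\varepsilon\mathrm{FPR}+\delta$. Under equal priors, its accuracy is at most $(e^\varepsilon+\delta)/(1+e^\varepsilon)$.*

*Proof.* Averaging Definition 1 over $x'\sim P$ gives $\mathrm{TPR}\le e^\varepsilon\mathrm{FPR}+\delta$ and $1-\mathrm{FPR}\le e^\varepsilon(1-\mathrm{TPR})+\delta$. Adding the two inequalities gives the accuracy bound. ∎

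These are the same bounds that $(\varepsilon,\delta)$-DP provides.

### 3.4 Relation to Differential Privacy

Our first theorem shows that the attacker's ignorance can save a polynomial factor.

**Theorem 3 (Separation).** *For every $\theta\in(0,1]$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $\varepsilon\in(0,1]$ and $\delta\in(0,1/n]$, and suppose that $L=\lceil\varepsilon^{-1}\log(20/\delta)\rceil\le n^{1/3}$. Then there is a task on a finite domain such that:*

1. *an $(\varepsilon,\delta,\theta)$-MIP algorithm with $n$ records solves it with probability $0.99$;*
2. *if $N\le c\,n^{1+\theta}/L^{2\theta}$, no $(1,\frac1{4N})$-DP algorithm with $N$ records solves it with probability $1/3$.*

The second shows that it never saves more.

**Theorem 4 (Simulation).** *For every $\theta\in(0,1]$ and $\xi\in(0,1)$ there are $C$ and $n_0$ with the following property. Let $\mathcal A$ be a $(1,n^{-2},\theta)$-MIP algorithm on $n\ge n_0$ records. Let $\varepsilon',\delta'\in(0,1]$ satisfy $\log(2/\delta')/\varepsilon'\le n^{\theta/2}$. Then there is an $(\varepsilon',\delta')$-DP algorithm $\mathcal B$ on $N\le Cn^{1+\theta}$ records such that*
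$$d_{\rm TV}\big(\mathcal B(P^N),\mathcal A(P^n)\big)\le\xi\qquad\text{for every population }P.$$

Taking $\varepsilon=1$, $\delta=n^{-2}$ and $\xi=0.1$ gives the following.

**Corollary 5.** *Fix $\theta\in(0,1]$, and consider all tasks that a $(1,n^{-2},\theta)$-MIP algorithm with $n$ records solves with probability $0.9$. The worst-case number $N$ of records needed to solve such a task with probability $0.8$ under $(1,(2N)^{-2})$-DP is*
$$\Omega\big(n^{1+\theta}/\log^{2\theta}n\big)\qquad\text{and}\qquad O\big(n^{1+\theta}\big).$$

A heuristic count explains the exponent. By looking for repeats, an algorithm with $n$ records can certify that the population has about $n^2$ members, but no more. The set of $\theta n$ hidden records then carries about $\theta n\log n$ nats of certified randomness. A DP algorithm that picks $n$ of its $N$ records creates about $n\log(N/n)$ nats. The two amounts agree at $N=n^{1+\theta}$.

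## 4 Guaranteeing MIP via Decoys

We now construct the task of Theorem 3. Let
$$k=\lfloor n/2\rfloor,\qquad M=n^2,\qquad \sigma_0=\frac{400L}{\theta n},\qquad t=\Big\lfloor\frac1{25\sigma_0^2}\Big\rfloor,\qquad \delta_*=e^{-\varepsilon L}\le\frac\delta{20},$$
$$\ell=\lceil\theta k-2n^{3/4}\rceil,\qquad B=\Big\lceil\delta_*^{-2}\,n^{4L}\binom Mk(k\sigma_0^2)^\ell\Big\rceil .$$
Identify $[M]$ with a subset of a finite field $\mathbb F$. All polynomials are over $\mathbb F$ and have degree less than $t$.

- A *list* is a sequence $\mathcal S=(S_1,\dots,S_B)$ of $k$-subsets of $[M]$.
- A *table* $g$ has a polynomial $g_{\mathcal S,b,i}$ for each list $\mathcal S$, each $b\in[B]$ and each $i\in S_b$. The sum $g_{\mathcal S}=\sum_{i\in S_b}g_{\mathcal S,b,i}$ must not depend on $b$.
- A *column* $c$ is defined in the same way, with field elements in place of polynomials. Its sums $c_{\mathcal S}$ are called *labels*.
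- A *row* $r$ for the index $i$ has a polynomial $r_{\mathcal S,b}$ for each $(\mathcal S,b)$ with $i\in S_b$.

A *record* is any triple $(i,r,c)$ of an index, a row for that index, and a column. A table $g$ defines one record for each $i\in[M]$. Its row is $r_{\mathcal S,b}=g_{\mathcal S,b,i}$, and its column is obtained by evaluating every polynomial of $g$ at the point $i$. Let $P_g$ be uniform on these $M$ records.

**The task.** Given a sample from $P_g$, output $(\mathcal S,g_{\mathcal S})$ for any list $\mathcal S$.

This is a prediction problem. The learner chooses one label and must find a polynomial that predicts it from the index with error at most $1/2$. The rows are hints, and the hints for $\mathcal S$ can be used once the sample contains some $S_b$.

Call two records $(i,r,c)$ and $(i',r',c')$ *compatible* if $i\ne i'$ and each row agrees with the other record's column. That is, $r_{\mathcal S,b}(i')=c'_{\mathcal S,b,i}$ whenever $i\in S_b$, and symmetrically.

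> **Algorithm 1: MIP via decoys**
>
> 1. Shuffle the $n$ records.
> 2. Find a smallest set $V$ of positions whose removal leaves pairwise compatible records.
> 3. If $|V|+\mathrm{Laplace}(1/\varepsilon)>L$, or if $|V|>2L$, return $\bot$.
> 4. Let $J$ be the first $k$ positions outside $V$, and let $S$ be the set of their indices.
> 5. Choose $b\in[B]$ uniformly. Form a list $\mathcal S$ with $S_b=S$ and independent uniform decoys in the other slots.
> 6. Return $\big(\mathcal S,\sum_{j\in J}r^j_{\mathcal S,b}\big)$, where $r^j$ is the row at position $j$.

*Proof sketch of Theorem 3.* The noisy test in step 3 is DP. Unless it almost always fails, the index distribution of the population is spread out. The hidden records then give $S$ so much entropy that the list is close to uniformly random. Compatibility forces the released polynomial to be the unique good predictor of the chosen label on the population. So an output other than $\bot$ depends essentially only on $P$.

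A DP algorithm must instead name a list one of whose sets lies inside its sample. Privacy prevents it from guessing each sampled index much better than chance, and $B$ is too small for a chance success. ∎

## 5 From MIP to DP

The simulation compares two kinds of side information. Let $b_1,\dots,b_M$ be bits with an arbitrary joint law, and let $Y$ be any further random variable. We think of $b_v$ as the membership of individual $v$.

To *screen* a bit $b$ is to observe $W(b)$, which equals $1$ if $b=1$ and is an independent $\mathrm{Bernoulli}(p)$ variable if $b=0$. Screening thus produces a shortlist that contains every member.

Suppose each bit is independently screened with probability $s$, revealed with probability $q$, and hidden otherwise. The observer knows which case occurred. Let $\mu_v$ be the conditional probability that $b_v=1$ given $Y$ and the observations of all the *other* bits. For a function $f$ on $[0,1]$, put
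$$H_f(s,q)=\sum_{v=1}^M\mathbb E f(\mu_v).$$

**Lemma 6 (Comparison).** *Let $0<\tau<p<1$, let $m\ge2$ be an integer, and set $\kappa=16m\sqrt{\tau/p}$. Define $\varphi$ on $[0,1]$ by*
$$\varphi(0)=\varphi'(0)=0,\qquad \varphi''(x)=\frac{\min\{1,(x/\tau)^m\}}{x(1-x)}.$$
*If $\dfrac{\log(1/p)}{\log(1/\tau)}+2\kappa\le\lambda\le1$, then for every $s\in[0,1)$,*
$$H_\varphi(s,0)\le\frac{H_\varphi(0,\lambda)}{1-s}.$$

The function $\varphi$ is an entropy with its curvature removed below $\tau$. The cutoff matters because a private algorithm may leak a constant amount of information about every member. An ordinary entropy bound would then be of order $n$, too coarse to detect one exposed record. The quantity $H_\varphi$ essentially counts only posteriors above $\tau$.

*Proof sketch.* Symmetry of mutual information gives an inequality for pairs of bits. Summed over pairs, it becomes $\partial_sH_\varphi\le\partial_qH_\chi$ for a function $0\le\chi\le\lambda\varphi$. We integrate this over the triangle $0\le q\le\lambda(1-s)$. ∎

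The next lemma is a tool for turning small posteriors into worst-case privacy.

**Lemma 7 (Filtering).** *Let $I_1,\dots,I_n$ be random elements of a finite set $D$, whose joint law does not depend on the data. Let $S=\{I_1,\dots,I_n\}$, and suppose that $\mathbb P(v\in S)\le w$ for all $v$. For a dataset $z=(z_v)_{v\in D}$ and any algorithm $\mathcal A$, let $y=\mathcal A(z_{I_1},\dots,z_{I_n})$. For all $\varepsilon\in(0,1]$ and $\delta\in(0,1)$ there is an $(\varepsilon,2\delta)$-DP algorithm whose output on each $z$ is within total variation distance*
$$\frac w\varepsilon+\frac{\log(1/\delta)}\varepsilon\;\mathbb E\max_v\mathbb P(v\in S\mid y)$$
*of $y$.*

*Proof sketch of Theorem 4.* Imagine a pool of about $n^2$ records from which $\mathcal A$ receives $n$ independent draws. MIP holds for this pool as a population. So an attacker who learns the membership of almost a $1-\theta$ fraction of the pool cannot single out any other member. By Lemma 6, neither can an attacker who holds a random shortlist of size about $n^{1+\theta}$ containing all the members. The DP algorithm uses its own dataset as that shortlist and applies Lemma 7. ∎

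**Distribution-Free Learning.** Algorithm 1 is private for every population, but it is accurate only on the populations of the task. If accuracy is also required everywhere, a resampling argument like that of Cummings et al. (2016) removes the polynomial gap.

**Proposition 8.** *Fix a loss with values in $[0,1]$ and a class of comparators. Let $\mathcal A$ be $(\varepsilon,\delta,1)$-MIP on $n$ records, with $\varepsilon\in(0,1]$ and expected excess risk at most $\alpha$ on every population. For each $N\ge2n$ there is an $(\varepsilon,\delta)$-DP algorithm on $N$ records with expected excess risk at most $\alpha+n/N$.*

## 6 Discussion

The thesis of Izzo et al. (2022), that preventing membership inference can cost less than DP, holds in a strong form. It holds against the best DP algorithm, at low false positive rates, and with privacy required for every population. The largest possible saving is a factor of $n^\theta$, up to logarithms. For distribution-free learning at constant accuracy, the saving is at most a constant.

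**Limitations.** The separating task is artificial, and its records are extremely large. The simulation needs the output probabilities of $\mathcal A$ and is not computationally efficient. The two bounds in Corollary 5 differ by a factor of $\log^{2\theta}n$. Definition 1 assumes that the hidden records are i.i.d., and we claim no composition theorem for it.

**Future Work.** The main remaining question is whether a familiar estimation problem shows a polynomial gap. It would also be useful to know whether Theorem 4 holds when the known records are sampled from $P$ instead of being chosen by the attacker.

## A Deferred Proofs

### A.1 Proof of Theorem 3

Throughout, $n$ is large in terms of $\theta$. Since $L\le n^{1/3}$, we have $\delta_*\ge e^{-n^{1/3}}$ and $1/n\le k\sigma_0^2\le1$. Moreover $\ell/k=\theta-O(n^{-1/4})$ and $\binom Mk\le(eM/k)^k$. The definition of $B$ therefore gives
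$$B^{1/k}\le\frac{3M}k\,(k\sigma_0^2)^\theta.\tag{1}$$

**Accuracy.** Records of $P_g$ with different indices are compatible. So $|V|$ is at most the number of pairs with equal indices, which has mean at most $1/2$. The algorithm aborts with probability at most
$$\mathbb P(|V|>L/2)+\mathbb P(\mathrm{Laplace}(1/\varepsilon)>L/2)\le 1/L+e^{-\varepsilon L/2}.$$
This tends to $0$ because $L\ge\varepsilon L\ge\log n$. If it does not abort, it returns $(\mathcal S,g_{\mathcal S})$.

**Privacy.** Fix an arbitrary population $P$, the known records and the target position. Call the remaining records *free*. There are at least $\theta n-1$ of them. Let $a(x)$ be the probability that $|V|+\mathrm{Laplace}(1/\varepsilon)\le L$ when the target is $x$.

We claim that there is a distribution $Q$, depending only on $P$, such that for every $x$ the output law is within total variation distance $4\delta_*$ of
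$$a(x)\,Q+(1-a(x))\,\mathbf 1_\bot,\tag{2}$$
where $\mathbf 1_\bot$ is the point mass at $\bot$.

The claim suffices. Changing one record changes $|V|$ by at most $1$, so the laws (2) for $x$ and $x'$ are $(\varepsilon,0)$-indistinguishable. The output laws are then indistinguishable with additive term $4(1+e)\delta_*\le\delta$.

To prove the claim, let $p_i$ be the $P$-probability of index $i$, and let $\sigma^2=\sum_ip_i^2$. Note that the noisy test passes with probability at most $\delta_*$ when $|V|>2L$.

*Case 1: $\sigma\ge\sigma_0$.* Let $h=\lceil10/\sigma_0\rceil+1\le12/\sigma_0$, and let $X$ count the pairs with equal indices among $h$ free records. Then $\mathbb EX=\binom h2\sigma^2\ge50$. Since $\sum_ip_i^3\le\sigma^3$,
$$\operatorname{Var}X\le\mathbb EX+h(h-1)(h-2)\sigma^3.$$
Chebyshev's inequality gives $\mathbb P(X=0)\le\frac1{50}+\fr4{(h-1)\sigma}<\frac12$.

The free records contain $16L$ disjoint groups of size $h$, and $V$ must meet every group that has a repeated index. By Hoeffding's inequality, $\mathbb P(|V|\le2L)\le e^{-4L}\le\delta_*$. Hence $a(x)\le2\delta_*$. Both the output law and (2) put mass at least $1-2\delta_*$ on $\bot$, so any $Q$ works.

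*Case 2: $\sigma<\sigma_0$.* By Cauchy–Schwarz, any $t$ indices have total probability at most $\sqrt t\,\sigma\le1/5$. So for each list $\mathcal S$, at most one polynomial $f$ satisfies
$$\mathbb P_{(i,r,c)\sim P}\big(f(i)=c_{\mathcal S}\big)\ge2/3.$$
Indeed, two such polynomials would agree on indices of total probability at least $1/3$, but distinct polynomials agree at fewer than $t$ points. Call this polynomial $f_{\mathcal S}$, and set $f_{\mathcal S}=0$ if none exists. Let $Q$ be the law of $(\mathcal S,f_{\mathcal S})$ for a uniformly random list.

Call the shuffle *balanced* if the first $k$ positions hold at least $\theta k-n^{3/4}$ free records and the last $\lfloor n/4\rfloor$ positions hold at least $\theta n/5$. By Hoeffding's inequality for sampling without replacement, this fails with probability $e^{-\Omega(\sqrt n)}\le\delta_*$. Fix a balanced shuffle. The abort probability does not depend on the shuffle.

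If the algorithm does not abort, then $J$ lies in the family $\mathcal J$ of $k$-subsets of $[k+2L]$. We have $|\mathcal J|\le n^{2L}$. Each member of $\mathcal J$ contains at least $\ell$ free positions and avoids the last $\lfloor n/4\rfloor$ positions.

*The polynomial.* Draw the slot $b$ and the decoys in advance. For a fixed $J\in\mathcal J$ whose indices are distinct, let $(\mathcal S,f)$ be the output that steps 5 and 6 would produce from $J$. This pair is independent of the free records in the last $\lfloor n/4\rfloor$ positions.

If the algorithm does use $J$, then by compatibility every record $(i',r',c')$ outside $V\cup J$ satisfies
$$f(i')=\sum_{j\in J}r^j_{\mathcal S,b}(i')=\sum_{i\in S_b}c'_{\mathcal S,b,i}=c'_{\mathcal S}.$$
So at most $2L$ of those free records violate this equation. If $f\ne f_{\mathcal S}$, each violates it independently with probability more than $1/3$. A union bound over $\mathcal J$ shows that the algorithm releases a polynomial other than $f_{\mathcal S}$ with probability at most $n^{2L}e^{-\Omega(\theta n)}\le\delta_*$.

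*The list.* Let $\nu(S)$ be the probability that the algorithm does not abort and obtains the index set $S$. Write $|\nu|=\sum_S\nu(S)$. Then $\nu\le\sum_{J\in\mathcal J}\nu_J$, where $\nu_J(S)$ is the probability that the indices at $J$ are distinct and form $S$.

Suppose $J$ has $u$ free positions, so that $\ell\le u\le k$. Two independent draws of these positions give the same $k$-set only if their free indices are permutations of each other. Hence
$$\|\nu_J\|_2^2\le u!\,\sigma^{2u}\le(k\sigma_0^2)^\ell,\qquad\text{so}\qquad \|\nu\|_2^2\le n^{4L}(k\sigma_0^2)^\ell .$$
Relative to the uniform law on lists, the released list has subprobability density
$$\frac1B\sum_{b=1}^B\binom Mk\nu(S_b).$$
Under the uniform law this has mean $|\nu|$ and variance at most $\binom Mk\|\nu\|_2^2/B\le\delta_*^2$. Its $L^1$ distance from the constant $|\nu|$ is therefore at most $\delta_*$.

We have made four errors of size at most $\delta_*$: the cutoff $|V|>2L$, the shuffle, the polynomial and the list. This proves the claim, and with it part 1.

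**The DP lower bound.** Let
$$N\le\frac k{30}\,(k\sigma_0^2)^{-\theta}.\tag{3}$$
The right side is at least $c\,n^{1+\theta}/L^{2\theta}$ for some $c=c(\theta)>0$. It is also at most $1/(30\sigma_0^2)<t$.

Choose a uniformly random table $g$, and run a $(1,\delta')$-DP algorithm on $N$ draws from $P_g$, where $\delta'=1/(4N)$. Let $I_1,\dots,I_N$ be the sampled indices and $T$ their set. Call a list *covered* if one of its sets is contained in $T$.

*Uncovered lists cannot be solved.* Fix $T$ and an uncovered list $\mathcal S$, and pick $i_b\in S_b\setminus T$ for each $b$. The polynomial $\pi(X)=\prod_{i\in T}(X-i)$ is nonzero and has degree less than $t$. For $\gamma\in\mathbb F$, add $\gamma\pi$ to $g_{\mathcal S,b,i_b}$ for every $b$.

This operation is a bijection on tables, and it adds $\gamma\pi$ to $g_{\mathcal S}$. It changes no sampled row, since $i_b\notin T$. It changes no sampled column, since $\pi$ vanishes on $T$. So, given the sample, any guess for $g_{\mathcal S}$ is correct with probability at most $1/|\mathbb F|\le1/M$.

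*Covered lists cannot be found.* Now fix $g$, let $y$ be the output, and set $q_j(i)=\mathbb P(I_j=i\mid y,I_{<j})$. Averaging the DP inequality over a replacement for $I_j$ and over $I_{>j}$ gives
$$\sum_y\big(\mathbb P(y\mid I_{<j},I_j=i)-e\,\mathbb P(y\mid I_{<j})\big)_+\le\delta'.$$
By Bayes' rule, $\mathbb E\sum_i(q_j(i)-e/M)_+\le\delta'$.

Using fresh randomness, mark step $j$ with probability $\big(1-\frac e{Mq_j(I_j)}\big)_+$. Some step is marked with probability at most $N\delta'=1/4$. Given $y$ and the earlier indices and marks, step $j$ is unmarked and has $I_j=i$ with probability at most $e/M$.

Given $y$, the output list is fixed. It has $B$ sets, and the elements of each can be assigned to steps in at most $N^k$ ways. By (1) and (3), the probability that the list is covered and no step is marked is at most
$$B\,(eN/M)^k\le(e/10)^k.$$

Averaged over $g$, the success probability is thus at most $1/4+(e/10)^k+1/M<1/3$. This proves part 2. ∎

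### A.2 Proof of Lemma 6

Put
$$\rho=\sqrt{\tau/p},\qquad\omega=\sqrt{\tau p},\qquad r=\frac p{1-p},\qquad\lambda_0=\frac{\log(1/p)}{\log(1/\tau)}.$$
Then $\tau/\omega=\omega/p=\rho$. The hypothesis gives $\kappa\le1/2$, so $\rho\le1/64$. Define $\psi$ by
$$\psi(0)=\psi'(0)=0,\qquad\psi''(x)=\frac{\mathbf 1\{x\ge\tau\}}{(x+r)(1-x)}.$$
Both $\varphi$ and $\psi$ are convex, nonnegative and continuous on $[0,1]$.

**Step 1: $\psi\le\lambda_0\varphi$.** Integrating the second derivatives against $1-x$ gives
$$\varphi(1)=\frac1m+\log\frac1\tau,\qquad\psi(1)=\int_\tau^1\frac{dx}{x+r}\le\log\frac1p .$$
The ratio $\psi''/\varphi''$ is nondecreasing, so $\lambda_0\varphi-\psi$ is first convex and then concave. It vanishes with its derivative at $0$, and it is nonnegative at $1$. It is therefore nonnegative on $[0,1]$.

**Step 2: two bits.** For a bit $b$ and a random variable $Z$, write
$$G_f(b\mid Z)=\mathbb Ef\big(\mathbb P(b=1\mid Z)\big)-f\big(\mathbb P(b=1)\big).$$
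This is nonnegative for convex $f$. We show that every joint law of two bits satisfies
$$G_\varphi(b_1\mid W(b_2))\le(1+\kappa)\,G_\psi(b_2\mid b_1)+\kappa\,G_\varphi(b_1\mid b_2).\tag{4}$$
By continuity, we may assume that all four outcomes have positive probability. Let $u_i=\mathbb P(b_2=1\mid b_1=i)$ and $u=\max(u_0,u_1)$.

*Case $u\ge\omega$.* Let $h(x)=x\log x+(1-x)\log(1-x)$ and $\tilde h(x)=h(p+(1-p)x)$. Since $\varphi''\le h''$, symmetry of mutual information gives
$$G_\varphi(b_1\mid W(b_2))\le G_h(b_1\mid W(b_2))=I(b_1;W(b_2))=G_{\tilde h}(b_2\mid b_1).$$
A calculation gives $\tilde h''(x)=1/((x+r)(1-x))$.

By Taylor's formula, $G_f(b_2\mid b_1)=\int_0^1f''(x)T(x)\,dx$, where
$$T(x)=\mathbb E(u_{b_1}-x)_+-(\mathbb Eu_{b_1}-x)_+ .$$
The function $T$ is a tent. It is nonnegative and concave between $u_0$ and $u_1$, and zero elsewhere. Let $T^*$ be its maximum on $[0,\tau]$. Since $u\ge\omega$, concavity gives $T\ge T^*/2$ on $[\tau,\omega/2]$, an interval of length at least $\omega/4$. On $[0,\omega/2]$ we have $1/(2r)\le\tilde h''\le2/r$. Therefore
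$$\int_0^\tau\tilde h''T\le\frac{2\tau T^*}r,\qquad G_\psi(b_2\mid b_1)=\int_\tau^1\tilde h''T\ge\frac{\omega T^*}{16r}.$$
It follows that $G_{\tilde h}(b_2\mid b_1)\le(1+32\rho)\,G_\psi(b_2\mid b_1)$. Since $32\rho\le\kappa$, this implies (4).

*Case $u<\omega$.* Let $\mu=\mathbb P(b_2=1)<\omega$ and $w=\mathbb P(b_2=1\mid W(b_2)=1)\le\mu/p$. Let $a_i=\mathbb P(b_1=1\mid b_2=i)$ for $i=0,1$. For $x\in[0,1]$, set $a_x=a_0+x(a_1-a_0)$ and
$$\beta(x)=\varphi(a_x)-\varphi(a_0)-x(a_1-a_0)\varphi'(a_0).$$
This function is convex and nonnegative, with $\beta(0)=\beta'(0)=0$. The observation $W(b_2)=0$ implies $b_2=0$, so
$$G_\varphi(b_1\mid W(b_2))=\frac\mu w\,\beta(w)-\beta(\mu),\qquad G_\varphi(b_1\mid b_2)=\mu\beta(1)-\beta(\mu).\tag{5}$$

By Bayes' rule,
$$\frac{a_1}{a_0}=\frac{u_1(1-\mu)}{\mu(1-u_1)},\qquad\frac{1-a_1}{1-a_0}=\frac{u_0(1-\mu)}{\mu(1-u_0)},$$
and both ratios lie in $[0,2\omega/\mu]$. Put $x_1=\mu/(8m\omega)\le1$. For $x\le x_1$, both $a_x/a_0$ and $(1-a_x)/(1-a_0)$ are within $1/(4m)$ of $1$. Since $(1-\frac1{4m})^m\ge\frac34$, the definition of $\varphi''$ gives
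$$\tfrac34\,\beta''(0)\le\beta''(x)\le\tfrac43\,\beta''(0)\qquad(0\le x\le x_1).$$
Also $w/x_1\le8m\rho\le1$. Integrating twice, and then using convexity, we get
$$\frac{\beta(w)}w\le\frac{16}9\cdot\frac w{x_1}\cdot\frac{\beta(x_1)}{x_1}\le\kappa\,\beta(1).$$
As $\kappa\le1$ and $\beta(\mu)\ge0$, equation (5) now gives $G_\varphi(b_1\mid W(b_2))\le\kappa\,G_\varphi(b_1\mid b_2)$. This proves (4).

**Step 3: summing and integrating.** The function $H_f$ is a polynomial in $(s,q)$. Differentiating in the observation probabilities of one bit at a time gives
$$\partial_sH_f=\sum_{v\ne v'}\mathbb E\,G_f(b_v\mid W(b_{v'})),\qquad\partial_qH_f=\sum_{v\ne v'}\mathbb E\,G_f(b_v\mid b_{v'}).$$
The sums run over ordered pairs. Each gap is computed conditionally on $Y$ and the observations of the bits other than $v$ and $v'$. This conditioning is the same for $(v,v')$ and $(v',v)$. Summing (4) therefore gives
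$$\partial_sH_\varphi\le\partial_qH_\chi,\qquad\text{where }\chi=(1+\kappa)\psi+\kappa\varphi .$$
By Step 1, $0\le\chi\le(\lambda_0+2\kappa)\varphi\le\lambda\varphi$.

Let $E(s)=\int_0^{\lambda(1-s)}H_\varphi(s,q)\,dq$. Then
$$E'(s)\le-\lambda H_\varphi\big(s,\lambda(1-s)\big)+H_\chi\big(s,\lambda(1-s)\big)-H_\chi(s,0)\le0.$$
Since $H_\varphi$ is nondecreasing in $q$,
$$\lambda(1-s)\,H_\varphi(s,0)\le E(s)\le E(0)\le\lambda\,H_\varphi(0,\lambda).\qquad∎$$

### A.3 Proof of Lemma 7

Let $\zeta=w/\varepsilon$. If $\zeta\ge1$ there is nothing to prove, so assume $\zeta<1$. For $x\ge0$, define
$$\Gamma(x)=\varepsilon^{-1}\log\big(1+\delta(e^{\varepsilon x}-1)\big).$$
This function is convex, with $\Gamma(0)=0$, $0\le\Gamma'\le1$ and $\Gamma(x)\ge x-\varepsilon^{-1}\log(1/\delta)$. Writing $u=\delta(e^{\varepsilon x}-1)$, we have
$$\Gamma'=\frac{\delta+u}{1+u}\le\delta+\log(1+u)=\delta+\varepsilon\Gamma.$$
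Integrating this differential inequality gives
$$\Gamma(x)\le e^\varepsilon\Gamma(x-1)+2\delta\qquad(x\ge1).\tag{6}$$
Put $\Psi(h,d)=d\,\Gamma(h/d)$ and $\Psi(0,0)=0$. Then $\Psi$ is nondecreasing and $1$-Lipschitz in $h$, and nonincreasing in $d$.

For an output $y$ and a set $T\subseteq D$, define
$$h_T=\mathbb P_z(y,\ S\cap T=\emptyset),\qquad d_T=\max_v\mathbb P_z(y,\ S\cap T=\emptyset,\ v\in S),$$
$$m_y(z)=\max_T\Psi(h_T,d_T).$$
Here $d_T\le h_T$, and $d_T=0$ forces $h_T=0$. The bounds on $\Gamma$ give
$$h_\emptyset-\varepsilon^{-1}\log(1/\delta)\,d_\emptyset\le m_y(z)\le h_\emptyset .$$
The algorithm outputs each $y$ with probability $(1-\zeta)m_y(z)$, and aborts otherwise. The distance bound follows because $\sum_yd_\emptyset=\mathbb E\max_v\mathbb P(v\in S\mid y)$.

For privacy, let $z'$ differ from $z$ at $v$. Let $T$ attain $m_y(z)$, and put $T'=T\cup\{v\}$. The quantities $h_{T'}$ and $d_{T'}$ are the same for $z$ and $z'$. Moreover
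$$d_{T'}\le d_T,\qquad h_T-h_{T'}\le\min\{d_T,\ \mathbb P_z(y,v\in S)\}.$$
By (6) and the properties of $\Psi$,
$$m_y(z)\le e^\varepsilon m_y(z')+2\delta\,\mathbb P_z(y),\qquad m_y(z)\le m_y(z')+\mathbb P_z(y,v\in S).$$
Summing the first inequality gives the DP bound for events that exclude the abort. The second shows that the two abort probabilities differ by at most $w$. Both are at least $\zeta$, so their ratio is at most $1+\varepsilon\le e^\varepsilon$. ∎

### A.4 Proof of Theorem 4

Implicit constants depend on $\theta$ and $\xi$, and $n$ is large. Let $M=\lceil n^2/\xi\rceil$. Draw a pool $z\sim P^M$ and independent uniform indices $I_1,\dots,I_n\in[M]$. Set
$$y=\mathcal A(z_{I_1},\dots,z_{I_n}),\qquad S=\{I_1,\dots,I_n\},\qquad b_v=\mathbf 1\{v\in S\},\qquad Y=(z,y).$$
The indices are distinct except with probability $\xi/2$. So $y$ is within total variation distance $\xi/2$ of $\mathcal A(P^n)$.

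Assume first that $\theta<1$, and choose
$$\lambda=1-\theta-\frac1{\log n},\quad\tau_0=\frac{2en}{\theta M},\quad\tau=e\tau_0,\quad p=\tau^{\lambda-1/\log n},\quad m=\lceil2\log n\rceil .$$
Then $\tau=\Theta(1/n)$, $p=\Theta(n^{\theta-1})$ and $\kappa=O(n^{-\theta/2}\log n)$. The hypotheses of Lemma 6 therefore hold.

**Step 1: MIP bounds $H_\varphi(0,\lambda)$.** Reveal each bit with probability $\lambda$. Let $R$ be the revealed set, $U=[M]\setminus R$ and $K=\{j:I_j\in R\}$. By Hoeffding's inequality, the event
$$\mathcal E=\{|U|\ge\theta M,\ |K|\le(1-\theta)n\}$$
fails with probability $e^{-\Omega(n/\log^2n)}$.

Let $\Phi=\{v\in U:\mu_v>\tau_0\}$. For $v\in U$, the number $\mu_v$ is the posterior probability that $v\in S$ given everything observed. Hence
$$F:=\mathbb E|S\cap\Phi|=\mathbb E\sum_{v\in\Phi}\mu_v\ge\tau_0\,\mathbb E|\Phi|.\tag{7}$$

Condition on $z$, $R$, $K$ and $(I_j)_{j\in K}$, with $\mathcal E$ holding. Then $\Phi$ is a function of $y$, and the remaining indices are independent and uniform on $U$. Apply Definition 1 with the empirical distribution of $(z_v)_{v\in U}$ as the population, and average over $x'$. For $j\notin K$ and $v\in U$, this gives
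$$\mathbb P(v\in\Phi\mid I_j=v)\le e\,\mathbb P(v\in\Phi)+n^{-2}.$$
Average over $v\in U$, sum over $j$, and remove the conditioning. We obtain
$$F\le\frac{en}{\theta M}\,\mathbb E|\Phi|+\frac1n+n\,\mathbb P(\mathcal E^c).$$
By (7), the first term is at most $F/2$. So $F=O(1/n)$.

Whether $v$ is revealed is independent of $\mu_v$. Therefore
$$\sum_v\mathbb E\big[\mu_v\mathbf 1\{\mu_v>\tau_0\}\big]=\frac F{1-\lambda}=O(1/n).$$
For $x\le\tau_0$ we have $\varphi(x)\le x\varphi'(x)\le xe^{-m}\le x/n^2$. For all $x$, convexity gives $\varphi(x)\le x\varphi(1)=O(x\log n)$. Since $\sum_v\mathbb E\mu_v\le n$, we conclude that
$$H_\varphi(0,\lambda)=O(n^{-1}\log n).$$

**Step 2: a shortlist exposes nobody.** Lemma 6 with $s=1-p$ gives
$$H_\varphi(1-p,0)=O(n^{-\theta}\log n).$$
In this experiment, let $D$ consist of the indices that are hidden or are screened with result $1$. Then $D$ contains $S$. It contains each other index independently with probability $p'=2p-p^2\in[p,2p]$.

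Let $\mu'_v=\mathbb P(v\in S\mid Y,D\setminus\{v\})$ and $\pi_v=\mathbb P(v\in S\mid Y,D)$. We use three facts.

- By Jensen's inequality, $\mathbb E\varphi(\mu'_v)\le\mathbb E\varphi(\mu_v)$.
- By Bayes' rule, $\pi_v\le\mu'_v/(\mu'_v+(1-\mu'_v)p')\le\mu'_v/p$.
- For $x\ge2\tau$, we have $\varphi(x)\ge\int_{x/2}^x\frac{x-u}u\,du\ge x/8$.

Since $\mu'_v$ is a conditional expectation of $\pi_v$, these give
$$\mathbb E\max_v\pi_v\le\frac{2\tau}p+\sum_v\mathbb E\big[\mu'_v\mathbf 1\{\mu'_v>2\tau\}\big]\le\frac{2\tau}p+8H_\varphi(1-p,0)=O(n^{-\theta}\log n).\tag{8}$$

If $\theta=1$, take $\lambda=0$, $p=1$ and $D=[M]$ instead. The argument of Step 1 still gives $F=O(1/n)$. Then $\mathbb E\max_v\pi_v\le\tau_0+F=O(1/n)$, so the final bound in (8) holds in this case too.

**Step 3: the DP algorithm.** Let $N=\lceil3pM\rceil=O(n^{1+\theta})$. The algorithm $\mathcal B$ does the following.

1. Draw $D$ from its marginal law, which depends on neither $P$ nor the data.
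2. Abort unless $pM/2\le|D|\le N$.
3. Use the first $|D|$ input records as $(z_v)_{v\in D}$.
4. Run the algorithm of Lemma 7 with parameters $(\varepsilon',\delta'/2)$, for the conditional law of $(I_1,\dots,I_n)$ given $D$.

This conditional law is invariant under permutations of $D$, so we may take $w=n/|D|=O(n^{-\theta})$. The algorithm $\mathcal B$ is a data-independent mixture of $(\varepsilon',\delta')$-DP algorithms, so it is $(\varepsilon',\delta')$-DP.

Now let the input be i.i.d. from $P$. The size check fails with probability $o(1)$ by a Chernoff bound. Given $D$, the pool records outside $D$ are independent of the indices, the records in $D$ and $y$. So the posteriors in Lemma 7 are exactly the $\pi_v$. Using (8) and $\log(2/\delta')/\varepsilon'\le n^{\theta/2}$, we get
$$d_{\rm TV}\big(\mathcal B(P^N),\mathcal A(P^n)\big)\le\frac\xi2+o(1)+O(n^{-\theta/2}\log n)\le\xi .$$
All the estimates are uniform in $P$ and $\mathcal A$. ∎

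### A.5 Proof of Proposition 8

Given a dataset $z$ of $N$ records, run $\mathcal A$ on $n$ independent draws from its empirical distribution $P_z$.

Let $z'$ be obtained from $z$ by replacing a record $x$ with $x'$. Put $P_s=(1-s)P_z+sP_{z'}$ and $f(s)=\mathbb P(\mathcal A(P_s^n)\in E)$ for an event $E$. Let $f_j(s,x)$ be the same probability with the $j$th input fixed to $x$. Then
$$f'(s)=\frac1N\sum_{j=1}^n\big(f_j(s,x')-f_j(s,x)\big).$$
By Definition 1 for the population $P_s$, each summand is at most
$$(e^\varepsilon-1)\inf_uf_j(s,u)+\delta\le2\varepsilon f(s)+\delta.$$
So $f'\le\varepsilon f+\delta/2$, and integrating gives $f(1)\le e^\varepsilon f(0)+\delta$. This proves privacy.

For accuracy, apply the guarantee of $\mathcal A$ to $P_z$. The expected empirical risk of the output is then at most $\alpha$ plus the population risk of any comparator. Each record is drawn with probability at most $n/N$, and it is independent of the output when it is not drawn. The expected population risk therefore exceeds the expected empirical risk by at most $n/N$. ∎
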